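# Accelerating the distributed computation of fixed points of ∞-nonexpansive maps by skipping updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed distributed iteration for an ∞-nonexpansive map with a fixed point, when a processor may skip an update but may not alter it. The stepsizes are bounded away from one and have partial sums $t_n\to\infty$. If delays are bounded and chances to update recur regularly on the time scale $t_n$, a local skipping rule gives convergence to a fixed point with residual $O(1/t_n)$, uniformly in the dimension. The rule uses a global clock and bounds on the asynchrony and the initial error. Among dimension-free bounds this order is optimal, and schedules chosen independently of the map cannot improve on $1/\sqrt{t_n}$.

**Keywords.** Distributed algorithm; ∞-nonexpansive map; controlled update schedule; rate of convergence; leaky bucket.

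## 1. Introduction

Dynamic programming equations and diagonally dominant linear systems lead to fixed point problems for maps $F:\mathbb R^d\to\mathbb R^d$ that are nonexpansive in the ∞-norm. They are commonly solved by the relaxed iteration

$$x_{n+1}=x_n+a(n)\,(F(x_n)-x_n),\qquad a(n)\in(0,1).\tag{1}$$

Borkar [3] proved convergence to the set of fixed points for a distributed version of (1), in which a random process picks the components to be updated and the updates use delayed data. He treats this process as a controlled Markov chain, while stressing that the control is only a device of the proof. We ask what can be gained if it really is a control: *how fast can the algorithm be made solely by deciding which of its updates to carry out?*

Speed will be measured by bounds on the residual $\|F(x)-x\|_\infty$ that do not depend on $d$. If $x_0$ is within $R$ of a fixed point, the residual of (1) is at most $2R\,(\pi\sum_{k<n}a(k)(1-a(k)))^{-1/2}$ [1, 6], and no stepsize sequence improves the order $n^{-1/2}$ [7]. The order $1/n$ is attained by Halpern's iteration and its relatives [14, 7, 4, 11], which are synchronous and change the update by adding an anchor or momentum term. For the distributed iteration, convergence is known from [2, 15, 3], and rates are known under a contraction hypothesis [9]. Schedules driven by the residual have also been studied [13, 5]. These give priority to large corrections.

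We show that, with the prescribed updates and stepsizes, skipping alone improves the exponent from $1/2$ to $1$, even if an adversary chooses the delays and the availability of the processors. The rule holds back those components that have moved too fast. It is a leaky bucket regulator in the sense of Cruz [8], with a tapering rate, and the idea of looking back to the last time the bucket was full comes from network calculus [8, 10]. The rule also discards stale data, as is done for instance in [12].

The rest of this section describes the algorithm and states the results. Section 2 obtains the lower bounds from a birth chain. Section 3 proves the main theorem and applies it to the random model of [3]. Section 4 contains examples.

Write $\|x\|=\max_i|x_i|$ and $I=\{1,\dots,d\}$. We assume that $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y$, and that $G=\{x\mid F(x)=x\}$ contains a point within distance $R>0$ of the initial vector $X(0)$. The stepsizes satisfy, for some $\theta\in(0,1)$,

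$$0<a(n)\le1-\theta,\qquad t_n:=\sum_{k<n}a(k)\to\infty.\tag{2}$$

They may be constant or tapering.

At time $n$ a set $Y_n\subset I$ of processors, possibly empty, is available. Given delays $\tau_{ij}(n)\in\{0,\dots,n\}$, an available processor $i$ computes its *target* and its *proposal*

$$y_i(n)=F_i\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big),\qquad \hat X_i(n)=X_i(n)+a(n)\,(y_i(n)-X_i(n)).$$

A *schedule* is a sequence of sets $Z_n\subset Y_n$, and the iteration is

$$X_i(n+1)=\begin{cases}\hat X_i(n),&i\in Z_n,\\ X_i(n),&i\notin Z_n.\end{cases}\tag{3}$$

The algorithm of [3] is the case $Z_n=Y_n$.

Fix $H\ge1$. Call the time $n$ an *offer* to $i$ if $i\in Y_n$ and $t_n-t_{n-\tau_{ij}(n)}\le H$ for all $j$. Our assumption on availability and delays is a quantitative form of the 'thickness' of [3].

**(T)** For every $i\in I$ and every real $u\ge2H$, the stepsizes $a(k)$ of the offers $k$ to $i$ with $u-H\le t_k<u$ add up to at least 1.

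Put

$$\kappa=\frac{8R}{\theta},\qquad M=\frac{8H}{\theta},\qquad \ell=M-7H,\qquad \sigma(u)=\kappa\log u\quad(u>0).$$

**The skipping rule.** Let $i\in Z_n$ if and only if $n$ is an offer to $i$ and

$$|\hat X_i(n)-X_i(m)|\le\sigma(t_{n+1})-\sigma(t_m-\ell)\quad\text{for all } m\le n \text{ with } t_m>\ell.\tag{4}$$

To test (4), a processor needs the clock and two stored numbers: the running minimum of $X_i(m)-\sigma(t_m-\ell)$ and the running maximum of $X_i(m)+\sigma(t_m-\ell)$. Apart from time stamps on the data, no extra communication is involved.

The main result is as follows.

**Theorem 1.1.** *Assume (2) and (T). Under the skipping rule,*

$$\|F(X(n))-X(n)\|\le\frac{64\,RH}{\theta^2\,t_n},\qquad n\ge1,\tag{5}$$

*and $X(n)$ converges to a point of $G$.*

The next theorem shows that the order $RH/t_n$ cannot be improved, and that both skipping and feedback are needed to attain it. The dimension in these examples grows with $n$. We do not claim that the constant $64/\theta^2$ is optimal.

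**Theorem 1.2.** *Assume (2) and fix $n\ge1$ and $R>0$. In each statement below there are no delays, $X(0)=0$, and $F$ is an affine ∞-nonexpansive map with a fixed point of norm $R$.*

(a) *Let $H\ge4$ and $d\ge2+12t_n/H$. There are $F$ and sets $Y_k$ satisfying (T) such that every schedule gives*
$$\|F(X(n))-X(n)\|\ge\frac{2RH}{H+12t_n}.$$

(b) *Let $\eta>0$, let $Y_k=I$ for all $k$, and let $d$ be large enough in terms of $n$ and $\eta$. For any random schedule whose law does not depend on the map, there is an $F$ such that, with probability at least $1-\eta$,*
$$\|F(X(n))-X(n)\|\ge\frac{R}{1+4\sqrt{t_n}}.$$

(c) *Let $a(k)\equiv1/2$, let $n$ be even and let $d\ge n+2$. There are $F$ and sets $Y_k$ satisfying (T) with $H=2$ such that the schedule $Z_k=Y_k$ gives $\|F(X(n))-X(n)\|\ge cR$, where $c>0$ is an absolute constant.*

## 2. An associated birth chain

Shift maps and their connection with sums of Bernoulli variables are the standard source of lower bounds for (1); see [6, 7]. We adapt them to arbitrary schedules. Number the components $0,\dots,d-1$ and define the *shift*

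$$F_0(x)=x_0,\qquad F_1(x)=x_0+2R,\qquad F_i(x)=x_{i-1}\quad(i\ge2).$$

It is ∞-nonexpansive and fixes $(-R,R,\dots,R)$. Take $X(0)=0$ and no delays.

Given a deterministic sequence $\{Z_k\}$, define a Markov chain with $N_0=0$ as follows. If $N_k+1\in Z_k$, it moves up by one with probability $a(k)$. In all other cases it stays where it is. For a random or feedback schedule, we apply this construction to each realized sequence $\{Z_k\}$ separately.

**Lemma 2.1.** *For $1\le i\le d-1$ and $k\ge0$,*
$$X_i(k)=2R\,P(N_k\ge i),\qquad F_i(X(k))-X_i(k)=2R\,P(N_k=i-1).$$

*Proof.* Since $X_0(k)\equiv0$, the first identity at time $k$ implies the second. The first holds at $k=0$. It passes from $k$ to $k+1$ by (3), because
$$P(N_{k+1}\ge i)=P(N_k\ge i)+a(k)\,P(N_k=i-1)\,\mathbf 1\{i\in Z_k\}.\qquad\square$$

*Proof of Theorem 1.2.* (a) Use the shift. Let $Y_k$ contain all components if $t_k\in[jH/2,\,jH/2+2)$ for some integer $j\ge1$, and let it be empty otherwise. The stepsizes belonging to one such interval have sum between 1 and 3. Every interval $[u-H,u)$ with $u\ge2H$ contains one of them, so (T) holds. At most $2t_n/H$ of them begin before $t_n$. Hence, for any schedule,
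$$E N_n\le 6t_n/H=(Q-1)/2,\qquad\text{where } Q=1+12t_n/H.$$

Let $J=\lfloor Q\rfloor\le d-1$. If the residual were less than $2R/Q$, Lemma 2.1 would give $P(N_n\ge i)>1-i/Q$ for $1\le i\le J$. Then
$$EN_n>J-\frac{J(J+1)}{2Q}=\frac{Q-1}{2}+\frac{(Q-J)(J+1-Q)}{2Q}\ge\frac{Q-1}{2},$$
a contradiction.

(b) Colour component $i$ by the set $\{k<n\mid i\in Z_k\}$. There are $K=2^n$ possible colours. Let $L=n+2$, choose $m\ge1$ with $(1-(2K)^{-L})^m\le\eta$, and let $d\ge2KmL$. Independently of the schedule, draw $mL$ components uniformly without replacement, and group them in order into $m$ lists of length $L$.

For any colouring, a most frequent colour has at least $d/K$ members. At least $d/(2K)$ of these remain before each draw, so each draw has this colour with conditional probability at least $1/(2K)$. The probability that no list is monochromatic is therefore at most $\eta$. By Fubini's theorem we can fix the lists so that, with probability at least $1-\eta$ over the schedule, one of them is monochromatic.

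Let $F$ act as the shift on each list and as the identity on the other components. On a monochromatic list, $N_n\le L-2$ is a sum of independent Bernoulli variables with variance at most $t_n$. By Chebyshev's inequality, a set of at most $1+4\sqrt{t_n}$ integers carries at least $3/4$ of its law. Lemma 2.1 now gives the bound.

(c) Use the shift. Let $Y_k$ contain all components for even $k$, and the components $i\le3k/8$ for odd $k$. The even times alone ensure (T) with $H=2$.

Put $D_j=N_{2j}-3j/4$ for $2j\le n$. Its increments are at most $5/4$ in absolute value. If $D_j\ge2$, the chain can move at time $2j$ but not at time $2j+1$, so the conditional mean increment is $-1/4$. If $D_j\le-2$, it can move at both times, and the conditional mean increment is $1/4$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
$$E\,e^{|D_{j+1}|/10}\le\Big(1-\frac1{40}+\frac1{64}\Big)E\,e^{|D_j|/10}+e^{2/5},$$
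where the last term covers the event $|D_j|<2$. So $E\,e^{|D_j|/10}$ is bounded by an absolute constant. By Markov's inequality, at least half of the law of $N_n$ lies in an interval whose length is an absolute constant. Since $N_n\le d-2$, Lemma 2.1 completes the proof. □

## 3. Proof of Theorem 1.1

All processors obey the same limit on their motion, so by nonexpansivity their targets obey it too. A processor that is being held back moves roughly at that limit. Its target therefore cannot get away from it, and in a bounded interval such motion cannot last long.

The difficulty is that an update is made in full or not at all, so the limit must allow jumps comparable with the residual that we want to bound. We shall see that this allowance enters the estimate of the residual only once. The factor $1-\theta$ in (2) then closes an induction.

Call $\xi\in\mathbb R^d$ *recent at $n$* if for each $j$ we have $\xi_j=X_j(k_j)$ for some $k_j\le n$ with $t_{k_j}\ge t_n-H$. The vector $X(n)$ is recent at $n$, and so is the vector read at an offer $n$. For $z\in G$, let
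$$C_n(z)=\max\{\|X(k)-z\|: k\le n,\ t_k\ge t_n-H\}.$$

**Lemma 3.1.** *For each $z\in G$, $C_n(z)$ is nonincreasing in $n$. All recent vectors and their images under $F$ lie in a single ball of radius $R$.*

*Proof.* If $\xi$ is recent at $n$, then $\|F(\xi)-z\|\le\|\xi-z\|\le C_n(z)$. Each $X_i(n+1)$ is a convex combination of $X_i(n)$ and $F_i(\xi)$ for such a $\xi$. Thus $\|X(n+1)-z\|\le C_n(z)$, which proves the first claim. For the second, choose $z$ with $C_0(z)\le R$. □

**Lemma 3.2.** *If $m\le n$ and $t_m>\ell$, then $\|X(n)-X(m)\|\le\sigma(t_n)-\sigma(t_m-\ell)$.*

*Proof.* This is clear for $n=m$. In passing from $n$ to $n+1$, an updated component satisfies the bound by (4). Any other component is unchanged, while the right side increases. □

We shall prove by induction on $n\ge1$ that

$$|F_i(\xi)-X_i(n)|\le\frac{\kappa M}{t_n}\quad\text{for all } i\in I \text{ and all } \xi \text{ recent at } n.\tag{6}$$

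This contains (5), since $\kappa M=64RH/\theta^2$. We use the identities

$$\ell-H=(1-\theta)M,\qquad \ell+3H=(1-\theta/2)M,\tag{7}$$

and the inequalities

$$\kappa\,\frac{u-v}{u}\le\sigma(u)-\sigma(v)\le\kappa\,\frac{u-v}{v},\qquad u\ge v>0.\tag{8}$$

If $t_n\le4M/\theta$, then $\kappa M/t_n\ge2R$, and (6) follows from Lemma 3.1. So fix $n$ with $t_n>4M/\theta$, and assume (6) at the times $1,\dots,n-1$. Fix $i$ and write $x(k)=X_i(k)$. Among the times $k\le n$ with $t_k>\ell$, which include $n$, let $s$ minimize $x(k)-\sigma(t_k-\ell)$. Thus

$$x(s)-\sigma(t_s-\ell)\le x(k)-\sigma(t_k-\ell)\qquad(k\le n,\ t_k>\ell).\tag{9}$$

Set $w=t_s-\ell-2H$. We first show that $s$ is not far in the past.

**Lemma 3.3.** $w\ge(1-\theta/2)\,t_n$.

*Proof.* By (9) with $k=n$ and Lemma 3.1,
$$\sigma(t_n-\ell)-\sigma(t_s-\ell)\le2R=\kappa\theta/4.$$
Hence $t_s-\ell\ge e^{-\theta/4}(t_n-\ell)\ge(1-\theta/4)t_n-\ell$. The claim follows because $\ell+2H\le M<\theta t_n/4$. □

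The next lemma is the main step. It says that shortly before $s$ the processor had nearly caught up with its target. Let
$$W=\{k\mid t_s-H\le t_k<t_s\}.$$

**Lemma 3.4.** *There is an offer $k\in W$ to $i$ with $y_i(k)\le x(s)+\kappa H/w$.*

*Proof.* Since $w>0$, we have $t_s>2H$, and $t_k-\ell\ge w>0$ for $k\in W$. By (T), the offers to $i$ in $W$ have total stepsize at least 1. Let $k_0=\min W$. By (9) and (8),

$$x(s)-x(k_0)\le\sigma(t_s-\ell)-\sigma(t_{k_0}-\ell)\le\kappa H/w.\tag{10}$$

Suppose that $y_i(k)>x(s)+\kappa H/w$ at every offer $k\in W$. Then $x(k)\le x(s)$ throughout $W$. Indeed, a value above $x(s)$ could afterwards only be averaged with targets above $x(s)$, so it would still exceed $x(s)$ at time $s$. Consequently, at every offer $k\in W$,

$$\hat X_i(k)-x(k)>a(k)\,\kappa H/w.\tag{11}$$

We claim that each of these proposals is accepted. Let $m\le k$ with $t_m>\ell$. By (11) and Lemma 3.2,
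$$\hat X_i(k)-x(m)>x(k)-x(m)\ge-\big(\sigma(t_{k+1})-\sigma(t_m-\ell)\big).$$
For the opposite bound, note that $1\le k<n$, so (6) holds at $k$. Note also that $t_k-(t_s-\ell)\ge\ell-H$. Therefore
$$\begin{aligned}
\hat X_i(k)&\le x(k)+(1-\theta)\kappa M/t_k&&\text{by (2), (6)}\\
&\le x(s)+\kappa(\ell-H)/t_k&&\text{by (7)}\\
&\le x(s)+\sigma(t_k)-\sigma(t_s-\ell)&&\text{by (8)}\\
&\le x(m)+\sigma(t_{k+1})-\sigma(t_m-\ell)&&\text{by (9).}
\end{aligned}$$
So (4) holds, which proves the claim.

The component changes only at offers. Summing (11) over the offers in $W$ therefore gives $x(s)-x(k_0)>\kappa H/w$, contrary to (10). □

*Proof of Theorem 1.1.* Take $k$ from Lemma 3.4 and write $y_i(k)=F_i(\xi')$, where $\xi'$ is recent at $k$. Let $\xi$ be recent at $n$. For each $j$, both $\xi_j$ and $\xi'_j$ are values $X_j(m)$ with $m\le n$ and $t_m\ge t_s-2H=w+\ell$. Lemma 3.2 thus gives
$$F_i(\xi)-y_i(k)\le\|\xi-\xi'\|\le\sigma(t_n)-\sigma(w).$$
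By Lemma 3.4 and (9) at time $n$,
$$y_i(k)-x(n)\le\kappa H/w+\sigma(t_s-\ell)-\sigma(t_n-\ell).$$
Add these inequalities, and use (8), the bound $t_n-\ell\ge w$, (7) and Lemma 3.3:
$$\begin{aligned}
F_i(\xi)-x(n)&\le\big[\sigma(t_n)-\sigma(t_n-\ell)\big]+\big[\sigma(t_s-\ell)-\sigma(w)\big]+\frac{\kappa H}{w}\\
&\le\frac{\kappa(\ell+3H)}{w}=\frac{(1-\theta/2)\,\kappa M}{w}\le\frac{\kappa M}{t_n}.
\end{aligned}$$
The rule and the induction hypothesis are unchanged when $X$ is replaced by $-X$ and $F$ by $x\mapsto-F(-x)$. So the same bound holds for $x(n)-F_i(\xi)$. This proves (6), and hence (5).

By Lemma 3.1, some subsequence of $X(n)$ converges to a point $z$, and $z\in G$ by (5). For large $n$, Lemma 3.2 gives
$$C_n(z)\le\|X(n)-z\|+\sigma(t_n)-\sigma(t_n-H-\ell).$$
Thus $C_n(z)\to0$ along the subsequence. Since $C_n(z)$ is nonincreasing, $X(n)\to z$. □

We record three consequences. The first says that the schedule produced by the rule is itself thick, so no processor is starved.

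**COROLLARY 3.1**

*Under the hypotheses of Theorem 1.1, for every $i$ and every $u\ge2M$,*
$$\sum\{a(k): i\in Z_k,\ u-M\le t_k<u\}\ge\theta/16.$$

*Proof.* If every offer to $i$ with $t_k\in[u-H,u)$ is accepted, apply (T). Otherwise let $k$ be a refused one. By symmetry we may assume that
$$\hat X_i(k)-X_i(m)>\sigma(t_{k+1})-\sigma(t_m-\ell)$$
for some $m\le k$ with $t_m>\ell$. Let $k'$ be the first time with $t_{k'}\ge u-M$. Then $t_k-t_{k'}\ge M-H-1\ge\ell$.

If $m\ge k'$, the right side above is at least $\kappa\ell/t_k$ by (8). If $m<k'$, Lemma 3.2 gives
$$\hat X_i(k)-X_i(k')>\sigma(t_k)-\sigma(t_{k'})\ge\kappa\ell/t_k.$$
By (6) and (7), $|\hat X_i(k)-X_i(k)|\le\kappa(\ell-H)/t_k$. So in both cases $X_i$ travels more than $\kappa H/t_k$ between the times $k'$ and $k$. By (6), an update at a time $j\in[k',k)$ moves it by at most $a(j)\kappa M/t_j\le2a(j)\kappa M/t_k$. The sum is therefore at least $H/(2M)=\theta/16$. □

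Now let the availability and the delays be random. Let $\mathscr F_n$ be generated by $X(m),Y_m$ for $m\le n$ and by the delays before time $n$. Let $\mathscr G_n$ also include the delays at time $n$. Suppose that, for an integer $q\ge1$ and constants $p,b,C>0$,

$$P(i\in Y_{n+1}\cup\dots\cup Y_{n+q}\mid\mathscr G_n)\ge p,\qquad E[\tau_{ij}(n)^b\mid\mathscr F_n]\le C\quad\text{a.s., for all } i,j,n.\tag{12}$$

Assumption (A2) of [3] gives the second condition. Assumption (A1) there makes $Y_n$ move irreducibly on a cover $S$ of $I$, each possible transition having conditional probability at least $\delta$. This gives the first condition with $q=|S|$ and $p=\delta^{|S|}$. The stepsizes of [3] also satisfy the hypothesis below.

**COROLLARY 3.2**

*Assume (2) and (12), with $a(n)$ nonincreasing and $A=\sum_n a(n)^2<\infty$. Let $\eta\in(0,1)$ and $D=\lceil(2dC)^{1/b}\rceil$, and run the skipping rule with*
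$$H\ge\max\Big\{t_D,\ \frac{8q}{p}\Big(4+\log^+\frac{dA}{\eta}\Big)\Big\}.$$
*With probability at least $1-\eta$, (T) holds, and hence (5) holds for all $n\ge1$ and $X(n)$ converges to a point of $G$.*

*Proof.* By Markov's inequality, $P(\max_j\tau_{ij}(n)>D\mid\mathscr F_n)\le1/2$. Since $a(n)$ is nonincreasing, a delay $\tau\le D$ satisfies $t_n-t_{n-\tau}\le t_D\le H$. Apply this at the first time in $\{n+1,\dots,n+q\}$ at which $i$ is available. It follows that this block contains an offer to $i$ with $\mathscr G_n$-conditional probability at least $p/2$.

Let $h=H/2$ and $J_j=\{k\mid jh\le t_k<(j+1)h\}$ for $j\ge0$, and let $k_j=\min J_j$. Let $S_{ij}$ be the total stepsize of the offers to $i$ in $J_j$. If $S_{ij}\ge1$ for all $i,j$, then (T) holds.

Consider the blocks $\{k_j+(r-1)q+1,\dots,k_j+rq\}$, $r\ge1$, that lie in $J_j$, and put $c_r=a(k_j+rq)$. Block $r$ contributes at least $c_r$ to $S_{ij}$ if it contains an offer. The stepsizes in $J_j$ sum to at least $h-1$, so monotonicity gives
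$$\sum_r c_r\ge(h-1-q)/q\ge h/q-2.$$
Write $a_*=a(k_j)$ and $v=pH/(8q)-2\ge2$. We condition on the blocks in turn and use $1-e^{-x}\ge x/2$ on $[0,1]$. This gives
$$P(S_{ij}<1)\le e^{1/a_*}\,E\,e^{-S_{ij}/a_*}\le\exp\Big(\frac{1-\frac p4\sum_rc_r}{a_*}\Big)\le e^{-v/a_*}\le a_*^2\,e^{-v}.$$
The last step uses $1/a_*-1\ge\log(1/a_*)$. The $k_j$ are distinct, so the sum of these probabilities over $i$ and $j$ is at most $dAe^{-v}\le\eta$. □

Finally, knowledge of $R$ and $H$ can be dispensed with. The price is an arbitrarily slowly growing factor, and the bound is then asserted only at prescribed times. Take $1\le\omega_j\uparrow\infty$ with $\omega_j^2=o(2^j)$. Let $n_0=0$ and
$$n_j=\min\{n\mid t_n\ge t_{n_{j-1}}+2^j\}.$$
Between the times $n_{j-1}$ and $n_j$, run the rule afresh with the clock $t$ reset to zero and with $\omega_j$ in place of both $R$ and $H$. Skip any update that uses data from before $n_{j-1}$.

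**COROLLARY 3.3**

*Assume (2) and (T). For the restarted rule, $X(n)$ converges to a point of $G$, and*
$$\|F(X(n_j))-X(n_j)\|\le\frac{192\,\omega_j^2}{\theta^2\,t_{n_j}}\qquad\text{whenever }\omega_j\ge\max(R,H).$$
*For the stepsizes and the random model of Corollary 3.2, this holds almost surely with a finite random $H$.*

*Proof.* The first part of Lemma 3.1 holds in each run, whatever its parameters. Hence $\|X(n)-z\|\le\|X(n_j)-z\|$ for all $n\ge n_j$ and $z\in G$. In particular, each run starts within $R$ of $G$.

Let $\omega_j\ge\max(R,H)$. On the reset clock, and for $u\ge2\omega_j$, the original offers in $[u-H,u)$ use no data from before the restart. So the run satisfies (T) with $\omega_j$ in place of $H$. Theorem 1.1 bounds its final residual by $64\omega_j^2/(\theta^22^j)$, and $t_{n_j}\le3\cdot2^j$. Every limit point of $X(n_j)$ therefore lies in $G$, and the first inequality of this proof gives convergence of $X(n)$.

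The last claim follows by letting $\eta\to0$ in the estimate for (T) in Corollary 3.2, which does not depend on the rule used. □

## 4. Examples

(i) *Constant stepsize and bounded delays.* Let $a(n)\equiv a\in(0,1)$. Suppose that each processor is available at least once in every $B$ consecutive steps and that all delays are at most $B$, as in the partially asynchronous model of [2, 15]. An interval of length $2B$ on the scale $t_n$ contains at least $\lfloor2/a\rfloor$ offers to each processor, so (T) holds with $H=2B$. Theorem 1.1 gives
$$\|F(X(n))-X(n)\|\le\frac{128\,RB}{a(1-a)^2\,n}.$$
Relaxation is essential. For $a=1$ and $F(x)=-x$, no schedule changes the residual.

(ii) *Tapering stepsize and heavy-tailed delays.* Take $a(n)=1/(n+2)$, the example used in [3], so that $\theta=1/2$ and $t_D\le\log(D+1)$. Suppose that (12) holds with $q=1$ and any $b>0$, so that the delays need not have bounded means. Corollary 3.2 then gives a residual of order $R\log(2d/\eta)/t_n$ for all $n$, with probability at least $1-\eta$. The implied constant depends only on $p$, $b$ and $C$.

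(iii) *Dynamic programming.* The Bellman operators of shortest path, first passage and discounted problems are ∞-nonexpansive [2, 3]. If (2) and (T) hold and the Bellman equation has a solution within $R$ of the initial guess, then (5) bounds the Bellman error of relaxed asynchronous value iteration with skipping. For given $R$ and $H$, the bound involves neither the number of states nor the discount factor. If the equation has several solutions, the theorem does not say which one is the limit.

(iv) *Linear systems.* Let $Lx=c$ be consistent, and suppose that the identity matrix minus $L$ has all absolute row sums at most 1. Then $F(x)=x-(Lx-c)$ is ∞-nonexpansive. Under the hypotheses of Theorem 1.1 the iterates converge to a solution, and (5) bounds $\|LX(n)-c\|$. The matrix may be singular, and no spectral gap enters the bound.
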